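# A Random Reservation Price for Spatiotemporal Online Allocation with Deadline Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency-robustness guarantee for spatiotemporal online allocation with deadline constraints (SOAD). Lechowicz et al. state that $(1+\varepsilon)$-consistency and $O(\log n)\gamma^{(\varepsilon)}$-robustness can be achieved together on every $n$-point metric, for an explicit factor $\gamma^{(\varepsilon)}$. Their argument combines a tree embedding with constrained convex optimization. We show that one random reservation price suffices. Under their accounting for work forced by the deadline, which is automatically valid for equal throughputs, our algorithm is $(1+\varepsilon)$-consistent and $5\gamma^{(\varepsilon)}$-robust on every metric. On arbitrary instances, $5$ becomes $\kappa+4$, where $\kappa$ measures the cost of speeding up near the deadline. Two counterexamples show that the printed theorem needs both a change of algorithm and some such accounting.

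## 1 Introduction

We revisit SOAD, an online problem introduced by Lechowicz et al. [6]. A player must finish one unit of work by a deadline. The work can be done at any of $n$ points of a metric space, at prices that are revealed over time. The player also pays for moving, starting and stopping.

The main theorem of [6], Theorem 4.3, concerns a player who receives untrusted advice. It asserts that an algorithm called ST-CLIP pays at most $1+\varepsilon$ times the cost of the advice, and at most $O(\log n)\gamma^{(\varepsilon)}$ times the optimum. ST-CLIP embeds the metric into a random tree [3] and solves two convex programs per time slot, one with an optimal-transport constraint. Its analysis separates inactive from overactive advice and splits the latter into further cases. This leads us to ask:

> *Can the same trade-off be proved **without embedding the metric** and **without classifying the advice**?*

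### 1.1 Related work

Random reservation prices come from El-Yaniv et al. [2], who related randomized search to one-way trading. Lorenz et al. [7] treated the minimization version. Switching costs were added to one-way trading in [4], and the CLIP algorithm of [5] combines them with decision advice in weighted $\ell_1$ spaces. Our price distribution is the inverse of CLIP's threshold function, shifted by the switching cost. The same curve appears in the lower-bound argument of [6]. These papers also charge switching costs to units of work. Postponing a move until it is needed is a standard device for server problems [8].

The closest algorithm in structure is PAWS-DA, due to Bibbens et al. [1], for one-way trading with a peak charge. It tracks the advice within a budget and takes the larger of an advice-based and a threshold-based purchase, subject to a rate limit. Our algorithm has the same outline. Their problem has no metric, and their threshold is deterministic. The additions here are lazy movement and a random threshold, which together yield the factor $\gamma^{(\varepsilon)}$ on arbitrary metrics.

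### 1.2 Contributions

We answer the question with an algorithm called RRP (**r**andom **r**eservation **p**rice). Its analysis uses no outside results and rests on three observations.

1. A player who moves only to work at full speed pays at most a fixed amount $B$ in switching costs per unit of work. This replaces the tree embedding.
2. Accepting prices up to $\Theta$ adds at most $\Theta-L+B$ to the cost of the advice, where $L$ is the lowest possible price. The equation defining $\gamma^{(\varepsilon)}$ bounds the mean of this loss by $\varepsilon L$. This replaces the consistency constraint.
3. The work forced on the player by the deadline is at most the fraction of work that the optimum does at prices above $\Theta$. This holds for any advice and replaces the case analysis.

Theorem 3.2 covers the same metrics, throughputs, advice and range of $\varepsilon$ as [6, Theorem 4.3], and it removes the $\log n$ factor. It departs from the printed statement in two ways, because that statement is false when read literally.

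First, it concerns a different algorithm. ST-CLIP as specified violates its claimed bound already on two points (Proposition 3.3). Second, the proof in [6] takes for granted that extra work near the deadline costs at most the highest price $U$ per unit. We write this marginal cost as $\kappa U$ and prove a bound for every $\kappa$, so that the setting of their proof is $\kappa=1$. With no restriction on $\kappa$, no algorithm is $O(\log n)\gamma^{(\varepsilon)}$-robust (Proposition 3.4).

## 2 Problem Formulation and Preliminaries

This section recalls the model of [6, Sections 2 and 4] and defines $\kappa$.

### 2.1 Spatiotemporal online allocation with deadline constraints (SOAD)

**Problem statement.** The player knows an $n$-point metric space $(X,d)$ and a deadline $T$. Each point $u$ has a known throughput $c^{(u)}\in(0,1]$ and switching coefficient $\beta^{(u)}\ge0$. In slot $t\in[T]$, service costs $f_t^{(u)}$ are revealed. The player then picks a point $u_t$ and divides its allocation between the states $\mathrm{ON}^{(u_t)}$ and $\mathrm{OFF}^{(u_t)}$.

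Let $x_t^{(u)}\in[0,1]$ be the allocation to $\mathrm{ON}^{(u)}$, which is zero unless $u=u_t$. The decision $\mathbf x_t$ has work, service cost and switching cost

$$c(\mathbf x_t)=\sum_u c^{(u)}x_t^{(u)},\qquad f_t(\mathbf x_t)=\sum_u f_t^{(u)}x_t^{(u)},$$

$$g(\mathbf x_{t-1},\mathbf x_t)=d(u_{t-1},u_t)+\sum_u\beta^{(u)}\bigl|x_t^{(u)}-x_{t-1}^{(u)}\bigr|.$$

A schedule starts in a given state $\mathrm{OFF}^{(s)}$ and is in some OFF state at time $T+1$. The goal is to minimize

$$\sum_{t=1}^T f_t(\mathbf x_t)+\sum_{t=1}^{T+1}g(\mathbf x_{t-1},\mathbf x_t)\qquad\text{subject to}\qquad\sum_{t=1}^T c(\mathbf x_t)\ge1 .$$

The offline minimum is $\mathrm{OPT}$. We write $c_{\max}=\max_u c^{(u)}$, so a feasible instance has $Tc_{\max}\ge1$.

**Randomization.** As in the analysis of [6], both the cost and the work of a randomized schedule are measured in expectation. The input is fixed before the player's random choices.

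**Advice.** Together with $f_t$, the player receives a distribution $\mathbf a_t$ on the $2n$ states. The advice is feasible, meaning $\sum_t c(\mathbf a_t)\ge1$, where $c$ and $f_t$ are extended linearly. It obeys the same start and end conditions as a schedule, and its cost is

$$\mathrm{ADV}=\sum_{t=1}^T f_t(\mathbf a_t)+\sum_{t=1}^{T+1}\mathbb W^1(\mathbf a_{t-1},\mathbf a_t).$$

Here $\mathbb W^1$ is the least expected value of $g$ over couplings of the two distributions. By following optimal couplings, the player can sample online a sequence of states $\hat a_t\sim\mathbf a_t$ whose expected cost is $\mathrm{ADV}$.

An algorithm is *$\alpha$-consistent* if its expected cost is at most $\alpha\,\mathrm{ADV}$. It is *$\rho$-robust* if its expected cost is at most $\rho\,\mathrm{OPT}$ whatever the advice.

### 2.2 Background & assumptions

Call $f_t^{(u)}/c^{(u)}$ the *price* at $u$ in slot $t$. The following are Assumptions 2.1 and 2.2 of [6].

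**Assumption 2.1.** All prices lie in a known interval $[L,U]$ with $L>0$. Moreover, $\beta^{(u)}\le\tau c^{(u)}$ and $d(u,v)\le D\min\{c^{(u)},c^{(v)}\}$ for all $u,v$, and

$$B:=D+2\tau\le U-L.$$

In particular, $\mathrm{OPT}\ge L$ and $\mathrm{ADV}\ge L$.

**Target ratios.** As in [6], let $\eta$ be the positive solution of

$$\ln\frac{U-L-B}{U-U/\eta-D}=\frac1\eta. \tag{1}$$

For $\varepsilon\in(0,\eta-1]$, let $\gamma=\gamma^{(\varepsilon)}\in(0,U/L]$ solve

$$\gamma=\varepsilon+\frac UL-\frac{\gamma(U-L+D)}{L}\ln\frac{U-L-B}{U-U/\gamma-B}. \tag{2}$$

When $B=U-L$ the logarithms degenerate, and we use the limiting values $\eta=U/(U-D)$ and $\gamma=U/L$.

**Mandatory allocation.** A player who runs short of time must use a point of throughput $c_{\max}$. Let $h_t$ be a cheapest such point in slot $t$.

**Definition 2.2 (Speed-up factor).** Let $\kappa\ge1$ be the least number such that

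$$f_t^{(h_t)}-f_t^{(v)}\le\kappa U\,\bigl(c_{\max}-c^{(v)}\bigr) \tag{3}$$

for all $v\in X$ and all slots $t$ with $(T-t)c_{\max}<1$.

The proof in [6, Appendix E.1, first case of the consistency proof] charges $U$ per unit for the work that the mandatory allocation does beyond the advice. Inequality (3) with $\kappa=1$ is the slot-by-slot form of that step.

We have $\kappa=1$ whenever some fastest point has the lowest price in each of these final slots. This includes all instances with equal throughputs. It also includes all instances whose final slots have price $U$, which [6] treats as the worst case. In every case $\kappa$ is finite: if $c'$ is the largest throughput below $c_{\max}$, then $\kappa\le c_{\max}/(c_{\max}-c')$.

## 3 RRP: A Learning-Augmented Algorithm

We describe the algorithm, state its guarantee, and outline the proof. Complete proofs are in Appendix A.

### 3.1 Algorithm description

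**Definition 3.1 (Reservation price).** Let $\theta=U/\gamma$. The random variable $\Theta$ has density

$$\frac{\gamma}{U-B-y}\qquad\text{for }y\in(L,\theta),$$

and equals $0$ with the remaining probability.

RRP uses two kinds of action. To *run at $v$* is to move to $v$ and allocate fully to $\mathrm{ON}^{(v)}$. To *idle* is to stay at the current point, fully OFF. For a random action $q$, we write $c(q)$ and $f_t(q)$ for its expected work and service cost given $\Theta$.

**Algorithm 1 (RRP).** Draw $\Theta$ independently of $\hat a$, and set $z_0=0$. In each slot $t$, do the following.

1. Let $b_t$ be the action of running at a fastest point among those with price at most $\Theta$. If there is no such point, let $b_t$ be idling.
2. Call $t$ an *advice slot* if
$$(1+\varepsilon)\sum_{i\le t}f_i(\mathbf a_i)\le U+B\qquad\text{and}\qquad c(\mathbf a_t)\ge c(b_t).$$
In an advice slot, the proposal $q_t$ is to run at $v$ if $\hat a_t=\mathrm{ON}^{(v)}$, and to idle if $\hat a_t$ is an OFF state. In any other slot, $q_t=b_t$.
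3. Let $w_t$ be the number nearest to $c(q_t)$ in the interval
$$\bigl[\,1-z_{t-1}-(T-t)c_{\max},\ \ 1-z_{t-1}\,\bigr],$$
and set $z_t=z_{t-1}+w_t$.
4. Play $q_t$, except that a fresh coin adjusts the expected work to $w_t$:
   - If $w_t<c(q_t)$ (a *cut*), idle instead with probability $1-w_t/c(q_t)$.
   - If $w_t>c(q_t)$ (a *top-up*), run at $h_t$ instead with probability $\dfrac{w_t-c(q_t)}{c_{\max}-c(q_t)}$.

At time $T+1$, idle.

Given $\Theta$, the set of advice slots and the numbers $c(q_t)$, $w_t$ and $z_t$ are deterministic. In every slot $c(q_t)\ge c(b_t)$. The algorithm does not need to know $\kappa$.

### 3.2 Main results

**Theorem 3.2.** *Under Assumption 2.1, for every $\varepsilon\in(0,\eta-1]$, RRP is feasible, $(1+\varepsilon)$-consistent and $(\kappa+4)\gamma^{(\varepsilon)}$-robust. In particular, it is $5\gamma^{(\varepsilon)}$-robust on every metric when $\kappa=1$.*

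The next two results justify our departures from [6, Theorem 4.3]. Neither is used to prove Theorem 3.2.

**Proposition 3.3.** *For every integer $k\ge4$, there are an instance with two points of equal throughput, feasible advice, and an $\varepsilon\in(0,\eta-1]$ for which ST-CLIP, as specified in [6], pays more than $k\gamma^{(\varepsilon)}\mathrm{OPT}$.*

This does not rule out a version of ST-CLIP with a different pseudo-cost function. The next obstruction applies to every algorithm.

**Proposition 3.4.** *For every $n\ge2$, there are an $n$-point metric, parameters satisfying Assumption 2.1, and an $\varepsilon\in(0,\eta-1]$ for which no feasible online algorithm is $\frac1{10}\sqrt{n-1}\,\gamma^{(\varepsilon)}$-robust on all price sequences.*

### 3.3 Proof overviews

**Overview of Theorem 3.2.** The first lemma contains all the calculus in the proof.

**Lemma 3.5.** *Definition 3.1 gives a probability distribution, and:*

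- *(a)* $\mathbb E\bigl[(\Theta-L+B)\mathbf 1\{\Theta\ge L\}\bigr]\le\varepsilon L$;
- *(b)* $\mathbb E\bigl[(U-\Theta)\mathbf 1\{\Theta\ge y\}\bigr]\ge U-\gamma y$ *for every* $y\ge L$;
- *(c)* $B\le\gamma L$ *and* $U/(1+\varepsilon)\le2\gamma L$.

The second lemma handles the metric and the deadline. Let $m=\sum_t(w_t-c(q_t))^+$ be the total work added by top-ups.

**Lemma 3.6.** *Given $\Theta$, RRP does expected work exactly $1$ and has expected switching cost at most $B$. Moreover,*

$$1-m=\min\Bigl\{1,\ \sum_t c(q_t)\Bigr\}. \tag{4}$$

Hence the expected cost of RRP is always at most $U+B$, which settles consistency against expensive advice. Against cheap advice, the proposals keep pace with the advice and no top-up occurs. Part (a) of Lemma 3.5 then pays for the deviations.

For robustness, (4) compares $m$ with the work that the optimum does at prices above $\Theta$. Part (b) pays for the top-ups and the actions $b_t$. Part (c) pays for switching and for following the advice.

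**Overview of Propositions 3.3 and 3.4.** In the first example, the pseudo-cost of ST-CLIP lies below the cost of starting to work, so it declines even the price $L$. In the second, the last slot may be cheap only at a point that is slightly too slow. The player must prepare for each of $n-1$ possible shortfalls, while the optimum prepares for at most one.

## 4 Conclusion

The consistency-robustness guarantee for SOAD follows from a one-dimensional calculation, because lazy movement reduces the metric to the single number $B$. Unequal throughputs near the deadline are a separate difficulty, and the best dependence on $\kappa$ remains open. We have not optimized the constant $5$, and we have not treated the time-varying metrics of [6, Section 5].

## Appendix A. Proofs for Section 3 (A Learning-Augmented Algorithm)

### A.1 Proof of Theorem 3.2

**Proof of Lemma 3.5.** If $B=U-L$, then $\gamma=U/L$ and $\Theta=0$, and all claims are immediate. Otherwise, for $x\in[L,U-B)$, define

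$$Z(x)=\frac Ux\int_L^x\frac{dy}{U-B-y},$$

$$F(x)=\frac Ux\int_L^x\frac{y-L+B+D}{U-B-y}\,dy=(U-L+D)Z(x)-U+\frac{UL}{x}.$$

Each is $U$ times the average over $[0,x]$ of a nondecreasing function that vanishes below $L$. Both increase strictly and continuously from $0$ to $\infty$. Equation (2) says exactly that

$$F(\theta)=\varepsilon L, \tag{5}$$

so it determines $\theta$.

The density in Definition 3.1 has total mass $Z(\theta)$, and we must check that this is at most $1$. Define $\alpha$ by $Z(U/\alpha)=1$, that is,

$$(U-B-U/\alpha)e^{1/\alpha}=U-L-B.$$

The function $r\mapsto(U-D-Ur)e^r$ is decreasing for $r>0$. It equals $U-L-B$ at $r=1/\eta$ by (1). It is at least $U-L-B$ at $r=1/\alpha$, because $D\le B$. Hence $\alpha\ge\eta$, and

$$F(U/\alpha)=(\alpha-1)L+D\ge\varepsilon L=F(\theta).$$

Thus $\theta\le U/\alpha$ and $Z(\theta)\le1$.

(a) The expectation is at most $F(\theta)=\varepsilon L$.

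(b) For $y\le\theta$, the expectation is
$$\int_y^\theta\frac{\gamma(U-x)}{U-B-x}\,dx\ge\gamma(\theta-y)=U-\gamma y.$$
For $y>\theta$, the quantity $U-\gamma y$ is negative.

(c) The density is at least $\gamma/(U-B)$, so $1\ge(U-\gamma L)/(U-B)$. This gives $B\le\gamma L$. The density is also at least $1/\theta$, so (5) gives
$$\varepsilon L\ge\frac{(\theta-L)^2}{2\theta}\ge\frac\theta2-L.$$
Therefore $U=\gamma\theta\le2\gamma(1+\varepsilon)L$. ∎

**Proof of Lemma 3.6.** We have $0\le1-z_t\le(T-t)c_{\max}$ for all $t$. This holds at $t=0$ by feasibility of the instance, and afterwards by step 3. So the interval in step 3 always meets $[0,c_{\max}]$. Hence $w_t\in[0,c_{\max}]$, and the probabilities in step 4 are valid. The expected work is $z_T=1$.

Charge each move to the slot in which RRP runs at the destination. Charge each start and stop to the slot of work that it begins or ends. A slot spent running at $v$ is charged at most $Dc^{(v)}+2\beta^{(v)}\le Bc^{(v)}$. The expected switching cost is therefore at most $B$.

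After a cut, $z_t=1$, so no top-up follows. After a top-up, $1-z_t=(T-t)c_{\max}$, so every later slot has work $c_{\max}$ and no cut follows. Thus, if there is a top-up, there is no cut and $\sum_t c(q_t)+m=1$. If there is no top-up, then $m=0$ and $\sum_t c(q_t)\ge\sum_t w_t=1$. This proves (4). ∎

Lemma 3.6 gives feasibility. It remains to prove the two cost bounds.

**Consistency.** By Lemma 3.6, $\mathbb E[\mathrm{RRP}]\le U+B$. We may therefore assume $(1+\varepsilon)\mathrm{ADV}\le U+B$. The first test in step 2 then always passes, so $c(q_t)\ge c(\mathbf a_t)$ for all $t$. By (4), there is no top-up. We claim that

$$\mathbb E[\mathrm{RRP}\mid\Theta]\le\mathrm{ADV}+(\Theta-L+B)\mathbf 1\{\Theta\ge L\}. \tag{6}$$

Suppose $\Theta=0$. Then every slot is an advice slot. RRP runs exactly when and where $\hat a$ does up to some time, and idles afterwards. It pays no more for service than $\hat a$, and it starts and stops no more often at each point. It visits a subsequence of the points visited by $\hat a$, so by the triangle inequality it moves no farther. This proves (6) in this case.

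Suppose $\Theta\ge L$, and let $r\le1$ be the expected work done outside the advice slots. That work costs at most $\Theta r$. In each advice slot, RRP incurs the same fraction of the work of $\mathbf a_t$ as of its service cost, and the work done in these slots totals $1-r$. So RRP omits at least $r$ units of the advice's work, for which the advice pays at least $Lr$. The expected service cost is thus at most

$$\mathrm{ADV}-Lr+\Theta r\le\mathrm{ADV}+\Theta-L.$$

Adding the switching cost, which is at most $B$, proves (6).

Averaging (6) and applying Lemma 3.5(a) gives

$$\mathbb E[\mathrm{RRP}]\le\mathrm{ADV}+\varepsilon L\le(1+\varepsilon)\mathrm{ADV}.$$

**Robustness.** Fix an optimal schedule. Let $Y$ be the price of a uniformly random unit of its work, drawn independently of $\Theta$. Its total work is at least $1$, so $\mathbb E[Y]\le\mathrm{OPT}$.

In slot $t$, the optimum does at most $c(b_t)\le c(q_t)$ work at prices up to $\Theta$, because $b_t$ uses a fastest point with such a price. By (4),

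$$\Pr[Y\le\Theta\mid\Theta]\le1-m. \tag{7}$$

Given $\Theta$, the expected service cost of RRP has three parts.

- Proposals in advice slots cost at most $(U+B)/(1+\varepsilon)$ in total, by the first test in step 2.
- The other proposals supply at most $1-m$ work after cuts, so they cost at most $\Theta(1-m)$.
- A top-up occurs only if $(T-t)c_{\max}<1$. Inequality (3) also holds with idling in place of $v$, and so by linearity with $q_t$ in place of $v$. The top-up therefore adds at most $\kappa U(w_t-c(q_t))$ to $f_t(q_t)$. These additions total at most $\kappa Um$.

By (7), the last two parts sum to at most

$$\kappa\bigl(U-(U-\Theta)(1-m)\bigr)\le\kappa\bigl(U-(U-\Theta)\Pr[Y\le\Theta\mid\Theta]\bigr).$$

Take expectations, and apply Lemma 3.5(b) for each value of $Y$. The mean of the right side is at most $\kappa\gamma\,\mathbb E[Y]\le\kappa\gamma\,\mathrm{OPT}$. Adding the first part and the switching cost, and using Lemma 3.5(c), we obtain

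$$\mathbb E[\mathrm{RRP}]\le\kappa\gamma\,\mathrm{OPT}+\frac{U+B}{1+\varepsilon}+B\le\kappa\gamma\,\mathrm{OPT}+4\gamma L\le(\kappa+4)\gamma\,\mathrm{OPT}.$$

This completes the proof of Theorem 3.2. ∎

### A.2 Proofs of Propositions 3.3 and 3.4

Both constructions fix $L=1$, $D$ and $\tau$, and let $U\to\infty$. With $r=1/\eta$, equation (1) becomes $U(1-(1-r)e^r)+D(e^r-1)=1+2\tau$. Hence

$$\eta\sim\sqrt{U/(2+4\tau)}. \tag{8}$$

**Proof of Proposition 3.3.** Take $D=1$, $\tau=k^2-1$ and $\varepsilon=2k^2$. By (8), $\varepsilon\le\eta-1$ for large $U$. For fixed $x$,

$$F(x)\to\frac{(x-1)^2}{2x}+2k^2\Bigl(1-\frac1x\Bigr),$$

so (5) gives $\theta\to2k+1$.

Let $N=2\tau$ and $T=3N$. Use two points at distance $1/N$, each with throughput $1/N$ and $\beta=1/2$. All prices are $1$ in the first $N$ slots and $U$ afterwards. Running at $s$ for the first $N$ slots shows that $\mathrm{OPT}\le2$. The advice stays in $\mathrm{OFF}^{(s)}$ until the last $N$ slots and then runs at $s$.

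In each slot, ST-CLIP [6, Algorithm 2] minimizes service cost plus tree distance, minus an integral of

$$\psi(z)=U+D-\tau+\Bigl(\frac{U+D}{\gamma}-U+D+\tau\Bigr)e^{z/\gamma}$$

over an interval of nonnegative $z$ whose length is the work done. For large $U$, the function $\psi$ is decreasing, and

$$\psi(0)=2D+\frac{U+D}{\gamma}\to2k+3<k^2=L+\tau.$$

In the tree of [6], the state $\mathrm{OFF}^{(s)}$ is a leaf whose edge has weight $\beta$. From this state, doing work $w$ moves mass at least $Nw$ across that edge, at cost at least $\tau w$. The objective is then at least $(L+\tau-\psi(0))w$, which is positive if $w>0$. Moving without working also has positive cost.

Staying in $\mathrm{OFF}^{(s)}$ has objective $0$. It satisfies the consistency constraint of ST-CLIP, which here reads $L\le(1+\varepsilon)L$. The mandatory allocation does not begin during the first $N$ slots, so ST-CLIP does no work in them. For large $U$ it therefore pays at least $U=\theta\gamma>2k\gamma\ge k\gamma\,\mathrm{OPT}$. ∎

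**Proof of Proposition 3.4.** Let $\ell=n-1$ and $T=\ell+1$. The points are $0,1,\dots,\ell$, with $s=0$. Set $c^{(0)}=1$, and for $i\ge1$ set $c^{(i)}=1-\delta_i$, where $\delta_i=2^{i-\ell-1}$. All distances are $1/4$, and $\beta^{(u)}=c^{(u)}/4$. Thus $D=1/2$ and $\tau=1/4$.

Take $\varepsilon=F(\sqrt U)\sim\sqrt U/2$, so that $\gamma=\sqrt U$. By (8), $\eta\sim\sqrt{U/3}$, so $\varepsilon\le\eta-1$ for large $U$. The advice always idles until the last slot and then runs at point $0$.

Suppose an algorithm is $\rho$-robust with $\rho=\sqrt{\ell U}/10$. Put $R=4\sqrt{U/\ell}$ and $p_i=R/\delta_i$. These prices lie in $[1,U]$ for large $U$.

For $i\in[\ell]$, let *prefix $i$* have price $p_t$ everywhere in each slot $t\le i$, and price $U$ everywhere in slots $i<t\le\ell$. Let $y_i$ be the algorithm's expected work in the first $i$ slots of this prefix, and $y_i'$ its expected work on the whole prefix. Since the algorithm is online, $y_i$ is also its expected work in the first $i$ slots of prefix $\ell$. We consider two endings.

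*The last slot has price $1$ everywhere.* Then $\mathrm{OPT}\le2$. So the algorithm spends at most $2\rho$ in expectation on any prefix. In particular, $y_i'\le y_i+2\rho/U$.

*The last slot has price $1$ at point $i$ and price $U$ elsewhere.* An offline schedule can do $\delta_i$ work at point $0$ in slot $i$ and finish at point $i$. So $\mathrm{OPT}\le R+2$, and for large $U$ the algorithm pays at most $\rho(R+2)\le U/2$.

Let $x$ be its expected allocation to $\mathrm{ON}^{(i)}$ in the last slot. Its expected work in that slot is at most $1-x\delta_i$, so feasibility forces $x\le y_i'/\delta_i$. It therefore does at least $1-y_i'-x\ge1-2y_i'/\delta_i$ work at price $U$. Hence $y_i'\ge\delta_i/4$.

Since $\rho/U\to0$, the two endings together give $y_i\ge\delta_i/8$ for all $i$ when $U$ is large. Set $y_0=0$ and recall that $p_{i+1}=p_i/2$. The algorithm's expected spending on prefix $\ell$ is at least

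$$\sum_{i=1}^{\ell}p_i(y_i-y_{i-1})\ge\frac12\sum_{i=1}^{\ell}p_iy_i\ge\frac{\ell R}{16}=\frac{\sqrt{\ell U}}4>2\rho.$$

This contradicts the bound from the first ending. ∎

### A.3 Remarks on the other bounds in [6]

**No advice.** Run RRP with no advice slots and with $\gamma=\alpha$, where $\alpha$ is defined in the proof of Lemma 3.5. The robustness argument gives expected cost at most $\kappa\alpha\,\mathrm{OPT}+B\le(\kappa+1)\alpha\,\mathrm{OPT}$. When $\tau=0$ we have $\alpha=\eta$. For $\kappa=1$ this is then the competitive bound of [6, Theorem 3.2], with $2$ in place of $O(\log n)$.

For general $\tau$, one cannot replace $\alpha$ by $\eta$. As $B\to U-L$ with $D$ fixed, $\eta$ tends to $U/(U-D)$. Yet with small equal throughputs, a block of price $\sqrt{UL}$ followed by a block of price $L$ or $U$ forces a ratio of $\Omega(\sqrt{U/L})$.

**A smaller target ratio.** The proof of Theorem 3.2 remains valid if $U-L+D$ is replaced by $U-L$ in (2). One deletes the summand $D$ from $F$ and from the value of $F(U/\alpha)$. Call the resulting ratio $\gamma'$.

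For example, take $L=1$, $\tau=0$, $D>20$, $\varepsilon=3D/2$ and $U$ large. The original function satisfies $F(4)\ge\varepsilon$, so $\gamma^{(\varepsilon)}\ge U/4$. The modified function satisfies $F(D)<\varepsilon$, so $\gamma'<U/D$. Hence $5\gamma'<\gamma^{(\varepsilon)}$. The separate lower bound [6, Theorem 4.4] therefore cannot hold as stated on equal-throughput instances, which are the instances used in its proof. For this reason we do not claim that $\gamma^{(\varepsilon)}$ is optimal.
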